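# Finite-Sample Empirical Bayes FCR-Controlling Intervals with Minimax Excess Length for the Mixed Prior Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns confidence intervals for normal means that are selected from $p$ candidates, when the prior mixes a point mass at zero with a normal distribution. Zhao (2009) proved that a plug-in interval controls the Bayes false coverage rate (FCR) asymptotically, at fixed hyper-parameters and under an equicontinuity condition on the selection rule. I construct intervals that control it for every $p$, all hyper-parameters and every selection rule. When at least $K$ parameters are selected, their expected excess length over the Bayes oracle is at most a constant times
$$\min\Big\{\frac{\log 2p}{K},\sqrt{\frac{\log 2p}{K}}\Big\}+K^{-1/2}+p^{-1/8},$$
uniformly over the hyper-parameters. A matching lower bound holds when the $K$ observations of largest magnitude are selected. In particular, the oracle length is then uniformly attainable if and only if $K/\log p\to\infty$.

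**Keywords:** Empirical Bayes, False Coverage Rate, Minimax Regret, Selected Parameters.

## 1. Introduction

In large studies such as microarray experiments, intervals are reported only for the parameters that look interesting. Benjamini and Yekutieli (2005) proposed to control the FCR, the expected fraction of reported intervals that miss. Their guarantee holds for fixed parameters. When the top $K$ of $p$ observations are reported, its price is a half length that grows like $\sqrt{2\log(p/K)}$. H. Zhao (2022) shortened these intervals. Xu, Wang and Ramdas (2024) allowed arbitrary selection through e-values, and Nguyen and Gupta (2023) gave finite-sample empirical Bayes intervals with FCR control. These methods also adjust the confidence level for multiplicity.

If the parameters are drawn from a known prior, selection leaves the posterior unchanged and no such adjustment is needed (see Yekutieli 2012). Zhao and Hwang (2012) built the Bayes FCR on this fact. Zhao (2009) treated the normal-mixture model of Qiu and Hwang (2007), and his Theorem 4.1 gives $\limsup_{p\to\infty}FCR\le q$ for a plug-in interval. That theorem keeps the hyper-parameters fixed. It also assumes an equicontinuity condition, which is verified only when the first $R$ parameters are selected and $R\to\infty$. His simulations show that the plug-in interval loses control when the prior variance is small.

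Later work has mostly enlarged the class of priors. Woody, Padilla and Scott (2022) and Armstrong, Kolesár and Plagborg-Møller (2022) consider selection through a given region for the observation. Kim and Sen (2026) and Xie (2026) obtain asymptotic coverage without selection for nonparametric priors, and Kim and Sen also obtain asymptotically optimal length. I know of no result in this literature that combines finite-sample control, arbitrary selection and near-oracle length uniformly over the normal-mixture model. The obstacle is that the model is nearly unidentifiable when the signals are weak or rare (see Cai, Jeng and Jin 2011; Do, Nguyen, Nguyen and Ho 2023).

In this paper, I obtain these three properties together and determine the exact order of their cost. The intervals respect a separate error budget for each hyper-parameter, and the budget is larger for those that fit the data badly. This principle is known. It softens the methods of Berger and Boos (1994) and Ignatiadis and Wager (2022), and it is an instance of decision making with e-values (Grünwald 2023; Bai and Ramdas 2026). Mixing an e-value with a constant, as I do, also appears in Andrews and Chen (2025). What is new is the choice of the budget, a stability bound for the posterior over the whole model, and the matching upper and lower bounds.

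In section 2, I describe the model and the Bayes oracle. In section 3, I choose the error budget. Section 4 gives the empirical Bayes interval and the main theorem, and section 5 shows that its rate cannot be improved. All proofs are in the Supplementary Materials.

## 2. Normal-Mixture Model for the Means

### 2.1. Model Assumption

The sampling variance is known and is scaled to one. The pairs $(\theta_i,X_i)$, $i=1,\dots,p$, are independent, with
$$X_i|\theta_i\sim N(\theta_i,1),\qquad \theta_i\sim(1-w)\delta_0+wN(0,\tau^2). \tag{1}$$
Put $M=\tau^2/(1+\tau^2)$, $a=1-M$ and $b=\sqrt a$. The unknown hyper-parameter is $\eta=(w,M)\in[0,1]\times(0,1)$.

Let $Z$ be standard normal with density $\phi$. Put $G(t)=P(|Z|\ge t)$, and define $z_{q/2}$ by $G(z_{q/2})=q$. Write
$$g(x)=wb\,\phi(bx),\qquad f=(1-w)\phi+g,\qquad \ell=g/f,\qquad S(t)=(1-w)G(t)+wG(bt).$$
Then $X_i$ has density $f$ and $P_\eta(|X_i|\ge t)=S(t)$. With $\ell_i=\ell(X_i)$, the posterior of $\theta_i$ is $(1-\ell_i)\delta_0+\ell_iN(MX_i,M)$.

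A selection rule is any measurable choice of $\mathcal R\subset\{1,\dots,p\}$ based on $X$ and possibly on independent randomization. A *report* is a family $CI=(CI_i)_{i\in\mathcal R}$ of Borel sets. I write $\langle\cdot\rangle$ for the average over $i\in\mathcal R$, and put
$$m=\langle\ell_i\rangle,\qquad F_\eta(CI)=\big\langle P_\eta(\theta_i\notin CI_i|X)\big\rangle .$$
As in Zhao and Hwang (2012), conditioning on $X$ shows that the Bayes FCR is
$$FCR_\eta=E_\eta\big[F_\eta(CI)\,I(\mathcal R\ne\emptyset)\big]. \tag{2}$$

### 2.2. Bayes Interval

Zhao (2009) observed that length alone does not discourage adding zero to every set. To allow a penalty for this, fix $\kappa\ge0$ and measure a report by
$$L(CI)=\big\langle Len(CI_i)\,\{1+\kappa I(0\in CI_i)\}\big\rangle .$$
The choice $\kappa=0$ gives the ordinary average length. Fix $q\in(0,1)$. The oracle knows $\eta$ and attains
$$L^*_\eta=L^*_\eta(X,\mathcal R)=\inf\{L(CI):F_\eta(CI)\le q\}.$$
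Call a report *centered* if each $CI_i$ is a closed interval $MX_i\pm\sqrt M\,r_i$, with $r_i\ge0$, to which zero has been added or from which it has been deleted. The following elementary fact is the constrained counterpart of Theorem 2.1 of Zhao (2009).

**Theorem 2.1** *The infimum $L^*_\eta$ is attained by a centered report, and $L^*_\eta\le2(1+\kappa)z_{q/2}\sqrt M$. If $m\le q$, then $L_\eta^*=0$.*

## 3. Choose the Error Budget

### 3.1. A Measure of Fit

Fix an integer $1\le K\le p$ before seeing the data. It is the smallest number of selected parameters for which uniform optimality is wanted. Validity will not depend on it.

For each $\eta$, let $U_i=S(|X_i|)$ and $N(u)=\#\{i\le p:U_i\le u\}$. Define
$$D_\eta=\max\Big\{1,\ \sup_{0\le u\le1}\frac{|N(u)-pu|}{\sqrt p},\ \sup_{0\le u\le1}\frac{\sqrt K\,|N(u)-pu|}{K+p\min(u,1-u)},\ \max_{i\le p}\frac{\log(1/U_i)}{\log 2p}\Big\}. \tag{3}$$
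The three statistics examine the bulk, the two tails and the largest observation. Under $P_\eta$ the $U_i$ are independent and uniform. Hence $\mu=E_\eta D_\eta^4$ depends only on $(p,K)$. It is bounded, by Lemma A.1.

### 3.2. Bayes FCR Controlling Interval

Put
$$\nu=\frac{\log 2p}{K},\qquad \varepsilon_\eta=\min\Big\{\frac12,\ K^{-1/2}+\frac{p^{-1/8}}{\sqrt M}+\nu\Big\}.$$
Call a report *feasible* if
$$F_\eta(CI)\le q(1-\varepsilon_\eta)+q\,\varepsilon_\eta D_\eta^4/\mu\qquad\text{for every }\eta. \tag{4}$$
Feasibility does not involve the true hyper-parameter.

**Theorem 3.1** *If the report is feasible whenever $\mathcal R\neq\emptyset$, then $FCR_\eta\le q$ for every $\eta$.*

## 4. Empirical Bayes Approach

Consider the reports in which each set is a closed interval with rational endpoints, with zero added or deleted. Enumerate them in a fixed order. Let $CI^{EB}$ be the first feasible one whose value of $L$ is within $1/p$ of the infimum over the feasible ones. Both sides of (4) are continuous in $\eta$, so countably many constraints suffice and $CI^{EB}$ is measurable. The construction uses the selected set, but not the rule that produced it. Define
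$$\rho(p,K)=\min(\nu,\sqrt\nu)+K^{-1/2}+p^{-1/8}.$$

**Theorem 4.1** *For all $1\le K\le p$, the report $CI^{EB}$ exists for every $X$ and every nonempty $\mathcal R$. It has the following properties.*

*(i) For every $\eta$ and every selection rule, whatever the number of selected parameters, $FCR_\eta\le q$.*

*(ii) For a constant $C$ depending only on $q$ and $\kappa$,*
$$\sup_\eta E_\eta\max_{\#\mathcal R\ge K}\big(L(CI^{EB})-L^*_\eta\big)_+\le C\rho(p,K).$$

Part (i) gives the conclusion of Zhao's Theorem 4.1 without the limit and without the equicontinuity condition. It covers top-$K$ selection and Benjamini–Hochberg selection, which he examined by simulation. Part (ii) has no counterpart there. It permits $w$ and $\tau^2$ to vary arbitrarily with $p$.

When the hyper-parameters are held fixed, the restriction on $\#\mathcal R$ disappears.

**Proposition 4.1** *Fix $\eta$ with $w>0$. If $p\to\infty$ and $K/\log p\to\infty$, then*
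$$\max_{\mathcal R\ne\emptyset}\big(L(CI^{EB})-L^*_\eta\big)_+=O_P(\rho(p,K)).$$

For example, take $\kappa=0$ and $K=p$. After any selection, even of a single winner, the average length is at most $2z_{q/2}\sqrt M+O_P(p^{-1/8})$. The length of Zhao's plug-in interval converges to the larger number $2\{M(z_{q/2}^2-\log M)\}^{1/2}$.

## 5. Optimality of the Rate

**Theorem 5.1** *There are $c>0$ and $p_0$, depending only on $q$ and $\kappa$, such that the following holds for $p\ge p_0$ and $1\le K\le p$. Select the $K$ observations with the largest $|X_i|$. Every procedure, possibly randomized, with $FCR_\eta\le q$ for all $\eta$ under this one rule satisfies*
$$\sup_\eta E_\eta\big(L(CI)-L^*_\eta\big)_+\ge c\,\rho(p,K).$$

Thus the minimax excess length has order $\rho(p,K)$. As $p\to\infty$, it vanishes exactly when $K/\log p\to\infty$. Protection against all selection rules costs only a constant factor more than protection against the top-$K$ rule. There are four regimes.

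| Number selected | Minimax excess | Cause |
|---|---|---|
| $K\le\log p$ | $\sqrt{\log p/K}$ | The error in the center exceeds the posterior spread. |
| $\log p\le K\le\log^2p$ | $\log p/K$ | The error in the center has a second-order effect. |
| $\log^2p\le K\le p^{1/4}$ | $K^{-1/2}$ | The posterior spread is learned from about $K$ signals. |
| $K\ge p^{1/4}$ | $p^{-1/8}$ | $w$ and $\tau^2$ cannot be separated when $\tau\approx p^{-1/8}$. |

## 6. Discussion

In the normal-mixture model, finite-sample FCR control after arbitrary selection is compatible with nearly oracle length, and the order of the unavoidable excess is $\rho(p,K)$.

The results have limits. The guarantee is Bayesian and relies on (1), unlike that of Benjamini and Yekutieli (2005). The oracle meets the level $q$ given the data, and the criterion gives no credit for being shorter than it, since that means posterior undercoverage. The lower bound uses this convention. I have not optimized the constants or studied the program (4) numerically. Efficient computation, adaptation to $K$, and unequal or unknown variances remain for further research.

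## Supplementary Materials

### A.1. Technical Details of Mathematical Results

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $q$ and $\kappa$. A prime marks a quantity computed under $\eta'$. Put
$$\xi=p^{-1/8}/\sqrt M,\qquad\lambda=K^{-1/2}+\xi,\qquad\beta=\lambda+\nu,$$
so that $\varepsilon=\min(1/2,\beta)$.

I use two standard facts: $G(t)e^{t^2/2}$ is nonincreasing on $[0,\infty)$, and $G(\sqrt{t^2+1})\gtrsim G(t)$. The first gives $S(t)\le G(bt)\le e^{-at^2/2}$. Hence, by (3),
$$a\max_iX_i^2\le2D_\eta\log 2p. \tag{A.1}$$
Also, $\ell(x)$ is nondecreasing in $|x|$, and $\ell(x)\le we^{Mx^2/2}$ because $f\ge b\phi$.

**Proof of Theorem 2.1.**

Replace each set of finite length by the interval of the same length centered at $MX_i$, and keep the decision about zero. This *centering* preserves $L$ and does not increase $F_\eta$, since the normal density is symmetric and unimodal. For a centered report,
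$$F_\eta=\big\langle(1-\ell_i)I(0\notin CI_i)+\ell_iG(r_i)\big\rangle. \tag{A.2}$$
There are finitely many patterns of decisions about zero, so compactness gives a minimizer. With zero added everywhere, $r_i=z_{q/2}$ gives $F_\eta\le q$, and $r_i=0$ gives $F_\eta=m$. ∎

**Proof of Theorem 3.1.**

The right side of (4) is nonnegative, does not depend on $\mathcal R$, and has mean $q$ under $P_\eta$. Apply (2). ∎

**Proof of Theorem 4.1.**

I first prove three lemmas.

**Lemma A.1** *For each $k\ge2$, $E_\eta D_\eta^k$ is bounded by a constant depending only on $k$.*

*Proof.* The process $(N(u)-pu)/(1-u)$ is a martingale. For $v\le1/2$, Doob's inequality and the binomial moment bounds show that $\sup_{u\le v}|N(u)-pu|$ has $L^k$ norm at most $C_k(1+\sqrt{pv})$. Taking $v=1/2$ handles the first supremum in (3) over $u\le1/2$.

For the second supremum, split $[0,1/2]$ at the points $2^jK/p$, $j\ge0$. The $j$th piece has $L^k$ norm at most $C_k2^{-j/2}$, and these bounds are summable. The range $u\ge1/2$ follows by symmetry. Finally, the last statistic exceeds $s\ge1$ with probability at most $p(2p)^{-s}\le2^{-s}$. ∎

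**Lemma A.2** *(a) Suppose $m\ge q/4$ and a centered report has $L\le2(1+\kappa)z_{q/2}\sqrt M$. Adding $u\in[0,1]$ to every $r_i$ lowers $F_\eta$ by at least $cu$ and raises $L$ by at most $Cu\sqrt M$.*

*(b) If $m\ge q$, every report satisfies*
$$\sqrt M\,(q-F_\eta)_+\le(L-L_\eta^*)_+,\qquad (L^*_\eta-L)_+\lesssim\sqrt M\,(F_\eta-q)_+ .$$

*Proof.* (a) At most a fraction $q/8$ of the radii exceed $\bar r=8(1+\kappa)z_{q/2}/q$. The other indices therefore contribute at least $q/8$ to $m$. For them, $G(r_i)-G(r_i+u)\ge2u\phi(\bar r+1)$. The bound on $L$ is immediate.

(b) The $N(MX_i,M)$ density is at most $M^{-1/2}$. Hence
$$\langle Len(CI_i)\rangle\ge\sqrt M\,(m-F_\eta). \tag{A.3}$$
If $F_\eta<q$, one can thus remove subsets that avoid zero and have average length $\sqrt M(q-F_\eta)$. The resulting report has non-coverage at most $q$, which proves the first inequality.

If $L<L^*_\eta$, then $F_\eta>q$. Center the report and apply (a) with $u=(F_\eta-q)/c$. This proves the second inequality when $u\le1$. When $u>1$, it follows from $L^*_\eta\lesssim\sqrt M$. ∎

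The next lemma is the main step. It says that two hyper-parameters that both fit the data give nearly the same posteriors on any large selected set with enough signal.

**Lemma A.3** *There is $c_0\in(0,1/2]$ with the following property. Suppose $\#\mathcal R\ge K$ and $m\ge q/4$. Let $\eta'$ be arbitrary, and put $D=\max(D_\eta,D_{\eta'})$.*

*(a) If $D_\eta\lambda\le c_0$, then $M'\lesssim DM$.*

*(b) If $D\lambda\le c_0$, then*
$$|M'/M-1|+\langle|\ell_i-\ell_i'|\rangle\lesssim D\lambda,\qquad \max_i\frac{(M-M')^2X_i^2}{M}\lesssim D^3(\nu+\xi^2).$$
*Moreover, $|M'/M-1|\le1/2$ and $|m-m'|\le q/4$.*

*Proof.* Put $\delta=D/\sqrt K$ and $n(t)=\#\{i:|X_i|\ge t\}$. By (3),
$$|n(t)/p-S(t)|\le D_\eta K^{-1/2}\big(K/p+\min\{S(t),1-S(t)\}\big), \tag{A.4}$$
and the same holds for $\eta'$. Comparing $S$ and $S'$ with $n/p$ gives
$$|S-S'|\le2D/\sqrt p, \tag{A.5}$$
$$|S-S'|\le4\delta\big(K/p+\min\{S,1-S,S',1-S'\}\big)\quad\text{if }\delta\le1/2. \tag{A.6}$$
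For (A.6), note that $\min(S,1-S)$ and $\min(S',1-S')$ differ by at most $|S-S'|$.

*Step 1: two tail probabilities determine the normal component.* Define
$$T(t)=S(t)-G(t)=w\{G(bt)-G(t)\}=2wt\phi(bt)J(b,t),\qquad J(b,t)=\int_0^{1-b}e^{-(2bz+z^2)t^2/2}dz.$$
At fixed $w$, $\partial_b\log T=-1/J$. A function $0\le\psi\le1$ on $[0,\infty)$ with integral $J$ satisfies $\int z\psi(z)dz\ge J^2/2$. Therefore
$$\frac{\partial(1/J)}{\partial(t^2)}\ge\frac b{J^2}\int_0^{1-b}z\,e^{-(2bz+z^2)t^2/2}dz\ge\frac b2 .$$
For $t_1<t_2$, the quantity $\log\{T(t_1)/T(t_2)\}$ is free of $w$, and its derivative in $a=b^2$ is thus at least $(t_2^2-t_1^2)/4$.

For a point $t_1\ge1$ to be chosen, put
$$t_2=\sqrt{t_1^2+1/a},\qquad\gamma=\max_{j=1,2}|T'(t_j)/T(t_j)-1|.$$
If $\gamma\le1/2$, then $|\log\{T'(t_j)/T(t_j)\}|\le2\gamma$ for $j=1,2$, and so
$$|M-M'|=|a-a'|\le16\gamma a. \tag{A.7}$$

Suppose further that $\gamma/M$ is small. Since $1-b\ge M/2$, both $b'/b$ and $(1-b')/(1-b)$ lie in $[1/\Lambda,\Lambda]$ for some $\Lambda=1+O(\gamma/M)$. Rescaling $z$ by $\Lambda$ in the integral shows that $J(b',t)/J(b,t)\in[1/\Lambda,\Lambda]$ for all $t$. Now
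$$g(x)=\frac{bT(t_1)}{2t_1J(b,t_1)}e^{-a(x^2-t_1^2)/2},$$
and hence
$$|\log\{g'(x)/g(x)\}|\lesssim(\gamma/M)\big(1+M|x^2-t_1^2|\big). \tag{A.8}$$

*Step 2: the choice of $t_1$.* Let $t_*=\min\{t\ge1:\ell(t)\ge q/8\}$, which exists because $w>0$. Under the hypothesis of (a), and hence also under that of (b),
$$S(t_*)\gtrsim K/p. \tag{A.9}$$
This is clear if $t_*=1$. Otherwise $m\ge q/4$ forces $n(t_*)\ge qK/8$, and (A.4) gives (A.9) once $c_0\le q/16$.

*Suppose $M>1/10$.* Then (a) is trivial. For (b), take $t_1=t_*$. For $t\ge t_*$,
$$wG(bt)=\int_{|x|\ge t}\ell f\ge qS(t)/8,\qquad G(t)\le e^{-M/2}G(bt).$$
So $T(t)\gtrsim S(t)$ on this range. Also $S(t_2)\ge wG(bt_2)\gtrsim wG(bt_1)\gtrsim K/p$. Then (A.6) yields
$$\gamma\lesssim\delta. \tag{A.10}$$
If $w<1$, then $M(x^2-t_1^2)/2=\operatorname{logit}\ell(x)-\operatorname{logit}\ell(t_1)$. Either $\ell(t_1)=q/8$, or $t_1=1$ and $\ell(1)\ge q/8$. In both cases $M|x^2-t_1^2|\lesssim1+|\operatorname{logit}\ell(x)|$.

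*Suppose $M\le1/10$.* Take $t_1=1$ and put $H=p^{M/a}\le p^{1/9}$. By (A.9), $at_*^2/2\le\log p+C$. Since $q/8\le we^{Mt_*^2/2}$, it follows that $w\gtrsim1/H$.

Next, $\xi^3H^2\lesssim1$. Indeed, if $M\log 2p\le1$, then $H\lesssim1$ and $\xi\le1$. Otherwise $\xi^3H^2\le p^{-3/8+2/9}(\log2p)^{3/2}$. Because $T(t_j)\gtrsim wM$, (A.5) now gives
$$\gamma\lesssim\frac{DH}{M\sqrt p}=DM\xi^4H\lesssim\frac{DM\xi}{H}. \tag{A.11}$$
Part (a) follows from (A.7) if $\gamma\le1/2$, and from $M'\le1\le2\gamma$ otherwise. Furthermore, if $w<1$, then $-\operatorname{logit}\ell(0)\le\log\{1/(wb)\}\lesssim H$. Hence $1+M|x^2-1|\lesssim H(1+|\operatorname{logit}\ell(x)|)$.

From now on assume $D\lambda\le c_0$. In both ranges of $M$, $\gamma/M\lesssim D\lambda$. So (A.7) bounds $|M'/M-1|$ as claimed. By (A.1) and (A.7),
$$(M-M')^2X_i^2/M\lesssim\gamma^2D\log(2p)/M .$$
This is $O(D^3\nu)$ under (A.10). It is $O(D^3\xi^2)$ under (A.11), since $M\log2p\lesssim H$. Finally, for $w<1$, (A.8) gives in both ranges
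$$|\log(g'/g)|\lesssim D\lambda\,(1+|\operatorname{logit}\ell|). \tag{A.12}$$

*Step 3: the posterior weights.* Let $\tilde\ell=g'/\{g'+(1-w)\phi\}$. If $w=1$, then $\tilde\ell=\ell$. Otherwise $\operatorname{logit}\tilde\ell-\operatorname{logit}\ell=\log(g'/g)$. For small $c_0$, (A.12) shows that every point $s$ between the two logits has $|s|\ge(|\operatorname{logit}\ell|-1)/2$. The logistic function has derivative at most $e^{-|s|}$ at $s$. Therefore $\sup_x|\tilde\ell-\ell|\lesssim D\lambda$.

Put $\Delta=|w-w'|$ and $\omega=1-w'+w'b'$. Direct calculation gives
$$|\tilde\ell-\ell'|\le k:=\min(1,\Delta\phi/f')\le\Delta/\omega. \tag{A.13}$$
The function $k$ is nonincreasing in $|x|$, and $\int kf'\le\Delta$. By (A.4) for $\eta'$,
$$\#\{i:|X_i|<t\}\le2p\{1-S'(t)\}+\delta K .$$
Integrating over the level sets of $k$ gives $\sum_{i\le p}k(X_i)\le2p\Delta+\delta K$. Together with (A.13), this yields
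$$\langle k(X_i)\rangle\lesssim\frac{\Delta}{\omega+K/p}+\delta .$$

It remains to bound $\Delta$. Since $T(1)=w\{G(b)-G(1)\}$ and $G(b)-G(1)\gtrsim M$, (A.7) gives
$$M\Delta\lesssim|S(1)-S'(1)|+\gamma w'b'. \tag{A.14}$$
If $M>1/10$, use (A.6), (A.10) and $1-S'(1)\le\omega$ to get $\Delta\lesssim\delta(\omega+K/p)$. If $M\le1/10$, then $|S(1)-S'(1)|\le\gamma$, so $\Delta\lesssim\gamma/M\lesssim D\lambda$, while $\omega\ge b'\gtrsim1$. In both cases $\langle k(X_i)\rangle\lesssim D\lambda$. The last two assertions of the lemma follow by decreasing $c_0$. ∎

**Proof of the theorem**

Call $\eta'$ *active* if $q\varepsilon'D_{\eta'}^4<\mu$. The constraint (4) is automatic at every other $\eta'$. By Lemma A.1, active values satisfy
$$\varepsilon'D_{\eta'}^4\lesssim1. \tag{A.15}$$
Call $\eta'$ *relevant* if it is active and $m'>q/2$. The right side of (4) is at least $q/2$. Therefore a report is feasible if each $CI_i$ contains zero and also contains
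$$B_i'=M'X_i\pm z_{q/4}\sqrt{M'}\quad\text{for every relevant }\eta'. \tag{A.16}$$

Since $\varepsilon'\ge K^{-1/2}/2$, active values have $D_{\eta'}\lesssim K^{1/8}$. By (A.1), $|X_i-M'X_i|\le(2D_{\eta'}\log2p)^{1/2}$. Hence
$$\{0\}\cup\big(X_i\pm CK^{1/16}\sqrt{\log2p}\big) \tag{A.17}$$
is always feasible. Endpoints can be moved outward to rational numbers at arbitrarily small cost. So $CI^{EB}$ exists, and (i) follows from Theorem 3.1.

For (ii), fix $\eta$, $X$ and $\mathcal R$ with $\#\mathcal R\ge K$, and put $d=D_\eta$. I will exhibit a feasible report of intervals, with zero added or deleted, such that
$$L\le L^*_\eta+Cd^{16}\rho. \tag{A.18}$$
Since $1/p\le\rho$, Lemma A.1 then gives (ii). For each $\eta'$, write $D=\max(d,D_{\eta'})$. The small constants $c_1\le c_0$ and $c_2$ are chosen below.

*Case 1: $m\ge q/4$ and $d^3\beta\le c_1$.* First, every active $\eta'$ has $D\lambda\le c_0$. If not, then $D=D_{\eta'}$, and Lemma A.3(a) gives $\varepsilon'\gtrsim\lambda/\sqrt D$. Then (A.15) gives
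$$1\gtrsim\lambda D^{7/2}\ge c_0^{7/2}\lambda^{-5/2},$$
which is false for small $c_1$. So Lemma A.3(b) applies to every active $\eta'$. In particular, $\varepsilon'\asymp\beta$.

Take a centered oracle report and add $u=Ad^3\beta$ to its radii, where $A$ is a large constant and $c_1\le1/A$. Uniformly in $r\ge0$ and $s\in[1/2,2]$,
$$|P(|h+sZ|>r)-G(r)|\lesssim|s-1|+h^2 .$$
Indeed, the probability is even in $h$ with bounded second derivative, and $G(r/s)$ has bounded derivative in $s$. Apply this with $s=\sqrt{M'/M}$ and $h=(M'-M)X_i/\sqrt M$. With Lemma A.2(a), it gives
$$F_{\eta'}\le q-cu+C\Big\{\langle|\ell_i-\ell_i'|\rangle+|M'/M-1|+\max_i\frac{(M-M')^2X_i^2}M\Big\}. \tag{A.19}$$
The expression in braces is $O(D^3\beta)$. So, at $\eta'$, the left side of (4) minus the right side is at most
$$\beta\big(-cAd^3+Cd^3+CD_{\eta'}^3-cD_{\eta'}^4\big).$$
These constants do not depend on $A$ or $c_1$, and $Cx^3-cx^4$ is bounded above. The report is therefore feasible for large $A$. Its excess is $O(d^3\beta\sqrt M)=O(d^3\rho)$, since $\nu\le1$ here.

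*Case 2: $d^4\ge c_2\sqrt K$.* Use (A.17). As $\sqrt{\log2p}\lesssim K\rho$, it has $L\lesssim K^2\rho\lesssim d^{16}\rho$.

*Case 3: neither of the above.* Now $dK^{-1/2}\le c_2$ and $dp^{-1/8}\le c_2^{1/4}$. Divide the relevant $\eta'$ into two types.

*Type I: $D\lambda'\le c_0$.* Apply Lemma A.3(b) with $\eta$ and $\eta'$ interchanged. It gives $M\asymp M'$ and $m\ge q/4$. Case 1 fails, so $\beta'\asymp\beta\gtrsim d^{-3}$. Then (A.15) gives $D_{\eta'}\lesssim d$, and
$$\sqrt M\lesssim d^3\sqrt M\min(1,\beta)\lesssim d^3\rho .$$
The distance from $MX_i$ to any point of $B_i'$ is therefore at most
$$C\sqrt M\,\{1+d^{3/2}(\sqrt\nu+\xi)\}\lesssim d^5\rho .$$
Here I used $\sqrt\nu\le\rho$ when $\nu\ge1$.

*Type II: $D\lambda'>c_0$.* Then $d\lambda'\gtrsim1$. This is immediate if $D=d$. If $D=D_{\eta'}$, then (A.15) gives $\min(1/2,\lambda')(c_0/\lambda')^4\lesssim1$, so $\lambda'\gtrsim1$. For small $c_2$ it follows that $d\xi'\gtrsim1$. With (A.15), this gives
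$$\sqrt{M'}\lesssim dp^{-1/8},\qquad D_{\eta'}\lesssim d. \tag{A.20}$$

If there is no value of type II, the report $\{0\}\cup(MX_i\pm Cd^5\rho)$ satisfies (A.16) and (A.18).

Suppose some $\eta''$ has type II. I claim that (A.20) then also holds for every value of type I. If such a value exists, then $m\ge q/4$. If $\max(d,D_{\eta''})\lambda\le c_0$, Lemma A.3(b) gives $M\asymp M''$. Otherwise $d\lambda\gtrsim1$, and so $d\xi\gtrsim1$ for small $c_2$. Either way $\sqrt M\lesssim dp^{-1/8}$, and the claim follows from $M'\asymp M$.

The constants in (A.20) do not depend on $c_2$. So for small $c_2$, every relevant $\eta'$ has $M'\le1/2$. By (A.1), every point of $B_i'$ then has absolute value at most
$$C\big(d^{5/2}p^{-1/4}\sqrt{\log2p}+dp^{-1/8}\big)\lesssim d^3p^{-1/8}.$$
The intervals $0\pm Cd^3p^{-1/8}$ thus satisfy (A.16) and (A.18). ∎

**Proof of Proposition 4.1.**

By Lemma A.1, it suffices to work on an event $\{D_\eta\le d\}$ with $d$ fixed. In this proof constants may depend on $\eta$ and $d$. In particular $\beta\asymp\rho\to0$.

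Since $\varepsilon'\gtrsim p^{-1/8}$, every active $\eta'$ has $D_{\eta'}\lesssim p^{1/32}$. Use Step 1 of Lemma A.3 with $t_1=1$. That step needs no assumption on $\mathcal R$, and (A.5) gives $\gamma\lesssim p^{1/32-1/2}$. Now (A.1), (A.7), (A.8), (A.13) and (A.14) show that
$$\max_i|\ell_i-\ell_i'|+|M'/M-1|+\max_i(M-M')^2X_i^2\lesssim\gamma\log2p\lesssim p^{-1/4},$$
uniformly over active $\eta'$. In particular $\varepsilon'\asymp\beta$.

If $m\ge q/4$, add $A\beta$ to the oracle radii. By (A.19), $F_{\eta'}\le q(1-\varepsilon')$ for a large constant $A$ and all large $p$. The excess is $O(\rho)$. If $m<q/4$, then $m'\le q/2$ for all active $\eta'$ when $p$ is large, and $CI_i=\{0\}$ is feasible. ∎

**Proof of Theorem 5.1.**

Let $Q=\sup_\eta E_\eta(L-L^*_\eta)_+$, which may be assumed finite. Put $\alpha=(1-q)/20$. Independent randomization does not change the total variation distances used below.

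*Step 1: $Q\gtrsim p^{-1/8}$.* Let $s=cp^{-1/4}$. Let $\eta_0$ have $(w,\tau^2)=(q/2,2s/q)$, and let $\eta_1$ have $(w,\tau^2)=(1,s)$. If $\phi_v$ denotes the $N(0,v)$ density, then $\int\phi_{1+u}\phi_{1+v}/\phi=(1-uv)^{-1/2}$ for $0\le u,v<1$. Expanding this expression, the terms of orders zero and one cancel, and
$$\int\frac{(f_0-f_1)^2}\phi=\sum_{j\ge2}\binom{2j}j4^{-j}\Big\{\frac q2\Big(\frac{2s}q\Big)^j-s^j\Big\}^2\lesssim s^4 .$$
Since $f_0\ge\phi/2$, the chi-square divergence between the two samples is $O(ps^4)$. For small $c$, their total variation distance is at most $\alpha$.

Under $\eta_1$, $1-F_{\eta_1}\le\min(1,L/\sqrt{M_1})$. Validity at $\eta_1$ thus gives
$$E_{\eta_0}\min(1,L/\sqrt{M_1})\ge1-q-\alpha,$$
so $E_{\eta_0}L\gtrsim p^{-1/8}$. Under $\eta_0$, with probability tending to one, $\ell_i\le(q/2)e^{M_0X_i^2/2}\le q$ for all $i$. By Theorem 2.1, $E_{\eta_0}L^*_{\eta_0}=o(p^{-1/8})$. This proves the step.

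It also proves the theorem when $K\ge p^{1/4}$. Assume from now on that $K<p^{1/4}$.

*Step 2: a sparse family.* Define $t>0$ by $p\phi(t)/t=K$, so that $t^2\asymp\log p$. Put $y=(x^2-t^2)/2$. Let $A\ge1/\alpha$ be a large constant. Until $A$ is fixed in Step 3, implicit constants do not depend on it.

For $M\in[3/4,7/8]$, define $w$ by $wb/(1-w)=Ae^{-Mt^2/2}$. Then $w\le1/2$ for large $p$. Index this family by $M$. It satisfies
$$f=(1-w)\phi\cdot(1+Ae^{My}),\qquad\operatorname{logit}\ell=\log A+My .$$
The score for $M$ is $y\ell-E_M(y\ell)$. Note that $\phi(x)=\phi(t)e^{-y}$ and $|y|\ge t\,\big||x|-t\big|/2$. The Fisher information of one observation is therefore at most
$$\int\phi(x)\frac{y^2A^2e^{2My}}{1+Ae^{My}}dx\le A^2\phi(t)\int y^2e^{-|y|/8}dx\lesssim A^2\frac{\phi(t)}t=\frac{A^2K}p .$$
Consequently $TV(P_M,P_{M'})\lesssim A\sqrt K|M-M'|$. Now set
$$M_0=3/4,\qquad M_1=M_0+h,\qquad h=\frac c{A\sqrt K},$$
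with $c$ so small that all laws with $M\in[M_0,M_1]$ are within total variation distance $\alpha$ of each other.

Let $\mathcal E$ be the event that at least $K$ observations have $|X_i|\ge t$. The number of such observations is binomial, with mean at least $ApG(t)/2\ge AK/2$. Chernoff's bound gives $P_M(\mathcal E^c)\le\zeta:=e^{-AK/16}$, and $\zeta\le\alpha$ for large $A$. On $\mathcal E$, every selected index has $|X_i|\ge t$ and $\ell_i\ge1-\alpha$. In particular $m\ge q$.

Let $F_M^\circ\le F_M$ be the non-coverage after centering the report at $MX_i$. Lemma A.2(b) gives $E_M(q-F_M^\circ)_+\lesssim Q+\zeta$. Since $E_MF_M\le q$, both $E_M(F_M-F^\circ_M)$ and $E_M(F_M-q)_+$ are at most $E_M(q-F_M^\circ)_+$. Using Lemma A.2(b) again,
$$E_M\big[|L-L_M^*|\,I(\mathcal E)\big]+E_M(F_M-F_M^\circ)\lesssim Q+\zeta. \tag{A.21}$$

*Step 3: $Q\gtrsim K^{-1/2}$.* By (A.2), $V_M=L^*_M/\sqrt M$ depends on $M$ only through the weights $\ell_i$. On $\mathcal E$, the selected observations have $y\ge0$, so
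$$|\partial_M\ell|=y\ell(1-\ell)\le ye^{-My}/A\lesssim1/A .$$
Thus the radii and decisions about zero that are optimal for one of $M_0,M_1$ give non-coverage at most $q+Ch/A$ in (A.2) for the other. Lemma A.2(b) yields $|V_{M_1}-V_{M_0}|\lesssim h/A$. By (A.3), $V_{M_1}\ge1-q-\alpha$. For large $A$, it follows that on $\mathcal E$
$$L^*_{M_1}-L^*_{M_0}=(\sqrt{M_1}-\sqrt{M_0})V_{M_1}+\sqrt{M_0}(V_{M_1}-V_{M_0})\gtrsim h .$$

Integrate $|L-L^*_{M_0}|+|L-L^*_{M_1}|$ over $\mathcal E$ against the measure $\min(P_{M_0},P_{M_1})$, which gives $\mathcal E$ mass at least $1-2\alpha$. By (A.21),
$$Q+e^{-AK/16}\ge\frac c{A\sqrt K}.$$
Fix $A$ so large that the exponential is at most half the right side for all $K\ge1$. Then $Q\gtrsim K^{-1/2}$ and $\zeta\le Q$. From now on, $ht\asymp\sqrt\nu$.

*Step 4: $Q\gtrsim\sqrt\nu$ for large $\nu$.* The $N(MX_i,M)$ density at $\theta$ is at most $2\phi(\theta-MX_i)$. Its average over $M\in[M_0,M_1]$ is thus at most $2/(h|X_i|)$. So, on $\mathcal E$,
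$$\frac1h\int_{M_0}^{M_1}(1-F_M)\,dM\le\alpha+\frac{2L}{ht}.$$
Validity and the total variation bound give $E_{M_0}(1-F_M)\ge1-q-\alpha$ for each such $M$. Hence $E_{M_0}L\ge(1-q-3\alpha)ht/2$. Since $L^*_{M_0}\lesssim1$, there is a constant $\nu_0$ such that $Q\gtrsim\sqrt\nu$ whenever $\nu\ge\nu_0$.

*Step 5: $Q\gtrsim\nu$ for $\nu\le\nu_0$.* One may assume $Q\le1$. Then $P_{M_0}(L>C_1)\le\alpha$ for some constant $C_1$. Markov's inequality also gives $P_{M_0}\{F_{M_0}\le(1+q)/2\}\ge(1-q)/2=10\alpha$. So the event
$$\mathcal G=\mathcal E\cap\{L\le C_1\}\cap\{F_{M_0}\le(1+q)/2\}$$
has mass at least $7\alpha$ under $\min(P_{M_0},P_{M_1})$.

On $\mathcal G$,
$$10\alpha\le1-F_{M_0}\le\alpha+\langle\min\{1,Len(CI_i)\}\rangle,$$
and at most a fraction $\alpha$ of the lengths exceed $C_1/\alpha$. Hence at least a fraction $7\alpha$ of the lengths lie in $[\alpha,C_1/\alpha]$.

Fix such an index $i$. For $j=0,1$, let $I_j$ be the interval of length $Len(CI_i)$ centered at $M_jX_i$. Let $\psi_j$ be the $N(M_jX_i,M_j)$ density, and let $v_j$ be its value at the endpoints of $I_j$. Outside $I_j$ one has $\psi_j\le v_j$. Inside, $\psi_j(\theta)-v_j\gtrsim\operatorname{dist}(\theta,\partial I_j)$. Therefore
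$$\int_{I_j}\psi_j-\int_{CI_i}\psi_j\ge\int_{I_j\setminus CI_i}(\psi_j-v_j)\gtrsim Len(I_j\setminus CI_i)^2 .$$
The three sets have equal length, so the triangle inequality for symmetric differences gives
$$Len(I_0\setminus CI_i)+Len(I_1\setminus CI_i)\ge\min(ht,\alpha)\gtrsim\sqrt\nu .$$

Since $\ell_i\ge1-\alpha$, and the remaining indices contribute nonnegative terms,
$$(F_{M_0}-F^\circ_{M_0})+(F_{M_1}-F^\circ_{M_1})\gtrsim\nu\quad\text{on }\mathcal G .$$
Integrate against $\min(P_{M_0},P_{M_1})$, and use (A.21) and $\zeta\le Q$. This gives $Q\gtrsim\nu$.

Steps 1, 3, 4 and 5 together give $Q\gtrsim\rho(p,K)$. ∎
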